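# Beyond Truncation: A Short Proof of Sample Size Thresholds for Reliable A/B Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Online platforms usually decide whether to launch a feature with Welch's $t$-test. With skewed data and unequal groups, its two tails reject at different rates. Gong et al. (2025) gave two sample size thresholds for controlling this imbalance, both resting on an Edgeworth expansion that they quote. We give a short proof that includes the expansion. Its main device is one Fourier series, which removes the random denominator, and the only tool it imports is Esseen's smoothing inequality. Four moments and Cramér's condition in one group suffice. The first threshold follows at full strength. The claim for the second threshold is false as printed, because of a sign. We correct the sign, show that the corrected threshold is sharp, and obtain the claimed cubic remainder under five moments and a joint Cramér condition. A counterexample shows that the original hypotheses cannot give this remainder.

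## 1 Introduction

An A/B test compares a treatment with a control, and the direction of a rejection determines which one is deployed. A platform therefore needs each tail of a level-$\alpha$ test to reject with probability close to $\alpha/2$ under the null hypothesis. Boos and Hughes-Oliver [7] studied how much data this takes for skewed populations. Gong, Wang, Li, Ma, Li and He [10] treated unequal allocation. Their main result, Theorem 3 of [10], gives thresholds $N^{(1)}_{\min}$ and $N^{(2)}_{\min}$ meant to keep both tail errors within $\epsilon+O(\epsilon^2)$ and $\epsilon+O(\epsilon^3)$, respectively.

All of the difficulty lies in the Edgeworth expansion of the test statistic, which [10] takes from Hall's book [13]. Because the denominator is random, the characteristic function of the statistic is not a product. The known ways around this use multivariate expansions, truncation, conditioning, or Hoeffding decompositions.

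We use none of these. Apart from a negligible event, the test compares a sum $S$ with $zH(V)$, where $V$ is also a sum and $H$ is smooth and periodic. Expanding $e^{-itzH}$ in a Fourier series writes the characteristic function of $S-zH(V)$ exactly as a combination of products. Taylor's formula handles these products at low frequencies, and Cramér's condition handles them at high frequencies.

This paper makes three contributions.

- We prove the two-term expansion of Welch's statistic under weaker hypotheses than those of [10]. This gives Theorem 2 and Theorem 3(1) of [10] in full.
- We determine the error of a whole family of thresholds. This disproves Theorem 3(2) of [10] as printed and supplies its sharp replacement.
- We show that, even with the sign corrected, the remainder $O(\epsilon^3)$ needs a stronger smoothness hypothesis. The other two results do not depend on this counterexample.

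## 2 Related Works

### 2.1 Edgeworth Expansions for Studentized Means

The general theorem for smooth functions of means in [13] goes back to Bhattacharya and Ghosh [3]. Applied directly to a $t$-statistic, it needs eight moments for two correction terms, and Cramér's condition for an observation jointly with its square. These hypotheses are stronger than those of [10]. Chibisov [8], Bhattacharya and Ghosh [4], and Babu and Bai [1] lowered the moment requirements. Hall [12] reached minimal moments for Student's statistic by conditioning on absolute values, assuming a nonsingular law.

Closest to the second half of our Theorem 1 is Das [9, Theorem 2.8]. For i.i.d. self-normalized sums, he obtains the remainder $O(n^{-3/2})$ under five moments and the joint Cramér condition, using truncation and a comparison of samples. Like him, and following [8], we count a squared observation as having twice the degree of an observation. We claim no novelty for this bookkeeping, for the moment orders, or for the correction polynomials.

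### 2.2 Expansions under Cramér's Condition Alone

For general symmetric statistics, Bentkus, Götze and van Zwet [2] obtain the remainder $O(N^{-1})$ with Cramér's condition on the linear part only. Bloznelis and Götze [5] reach $o(N^{-1})$ under an additional condition on the quadratic part. Both are long arguments based on Hoeffding's decomposition. Bloznelis and Putter [6] prove the one-term expansion of Student's statistic for nonlattice laws.

Our counterexample borrows the idea of a hidden lattice from an example of Götze and van Zwet, reproduced in [2, 5]. It also draws on Kaufman's observation [14] that a nonlinear change of variable can create Fourier decay, and on band-limited minorants in the style of Beurling and Selberg. In the main proof, nonstationary phase and the subadditivity of $(1-|\varphi|^2)^{1/2}$ are classical. The simplification comes from the Fourier series identity (5), which we have not seen used for this problem.

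## 3 Preliminaries

### 3.1 The Two-Sample $t$-Test

Let $X_1,\dots,X_{n_x}$ and $Y_1,\dots,Y_{n_y}$ be independent i.i.d. samples with a common mean. Put $N=n_x+n_y$. The ratio $k=n_y/n_x$ is fixed, so $N$ runs through an arithmetic progression. Group $g\in\{x,y\}$ has variance $\sigma_g^2>0$, skewness $\gamma_g$, kurtosis $\tau_g$, and sample variance $\hat\sigma_g^2$ with divisor $n_g$. Welch's statistic is
$$T=\frac{\bar Y-\bar X}{\sqrt{\hat\sigma_x^2/n_x+\hat\sigma_y^2/n_y}},$$
with $T=0$ if the denominator vanishes. Put $\sigma^2=\sigma_x^2/n_x+\sigma_y^2/n_y$ and $w_g=\sigma_g^2/(n_g\sigma^2)$, and define
$$\gamma=\frac{\gamma_yw_y^{3/2}}{\sqrt{n_y}}-\frac{\gamma_xw_x^{3/2}}{\sqrt{n_x}},\qquad \kappa=\sum_g\frac{(\tau_g-3)w_g^2}{n_g},\qquad \beta=\sum_g\frac{w_g^2}{n_g},\qquad \nu=\sum_g\frac{w_g}{n_g}.$$
The correction polynomials are
$$q_1(z)=\frac{\gamma}{6}(2z^2+1),$$
$$q_2(z)=\frac{\kappa}{12}(z^3-3z)-\frac{\gamma^2}{18}(z^5+2z^3-3z)-\frac{\beta}{4}(z^3+z)-\frac{\nu}{2}z.$$
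These are the polynomials of [10]. There $\gamma$ and $\kappa$ are written $\gamma_D$ and $\tau_D-3$, and the last two terms appear as $-\{\beta(z^3+3z)+2(\nu-\beta)z\}/4$, with
$$\beta=\frac{(1+k)(k^3\sigma_x^4+\sigma_y^4)}{kN(k\sigma_x^2+\sigma_y^2)^2},\qquad \nu-\beta=\frac{(1+k)^2\sigma_x^2\sigma_y^2}{N(k\sigma_x^2+\sigma_y^2)^2}.$$

Let $\varphi(p,r)=Ee^{i(pY_1+rY_1^2)}$. Cramér's condition and its joint version are
$$\text{(C)}\quad\limsup_{|p|\to\infty}|\varphi(p,0)|<1,\qquad\qquad \text{(C+)}\quad\limsup_{|p|+|r|\to\infty}|\varphi(p,r)|<1.$$
Both are unchanged by shifting the data. Condition (C+) holds, for instance, when $Y_1$ has an absolutely continuous component [13, Chapter 2].

### 3.2 Error Metric and Problem Statement

Write $\Phi$ and $\phi$ for the standard normal distribution function and density, and let $z_{\alpha/2}=\Phi^{-1}(\alpha/2)$. The tail probabilities and the larger of their deviations are
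$$\alpha_L=\Pr(T<z_{\alpha/2}),\qquad \alpha_R=\Pr(T>-z_{\alpha/2}),\qquad e_N=\max\{|\alpha_L-\tfrac\alpha2|,\,|\alpha_R-\tfrac\alpha2|\}.$$
The constants of [10] are
$$a_1=\sqrt N\,\phi(z_{\alpha/2})\,q_1(z_{\alpha/2}),\qquad a_2=N\phi(z_{\alpha/2})\,q_2(z_{\alpha/2}),$$
and they do not depend on $N$. For $a_1\ne0$, real $b$ and small $\epsilon>0$, put
$$N_b(\epsilon)=\left(\frac{|a_1|+\sqrt{a_1^2+4b\epsilon}}{2\epsilon}\right)^2.$$
Then $N^{(1)}_{\min}=N_0(\epsilon)$, and $N^{(2)}_{\min}=N_{-|a_2|}(\epsilon)$ for small $\epsilon$. Theorem 3 of [10] assumes $a_1\neq0$ and Cramér's condition in both groups, and makes two claims.

1. With fourth moments, $N\ge N^{(1)}_{\min}$ implies $e_N\le\epsilon+O(\epsilon^2)$.
2. With sixth moments, $N\ge N^{(2)}_{\min}$ implies $e_N\le\epsilon+O(\epsilon^3)$.

Implied constants may depend on $k$, $\alpha$ and the two laws.

## 4 Methodology

### 4.1 Finite-Sample Error

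**Theorem 1.** *Suppose that both groups have finite fourth moments and that (C) holds. For each real $z$, both $\Pr(T\le z)$ and $\Pr(T<z)$ equal*
$$\Phi(z)+\phi(z)\{q_1(z)+q_2(z)\}+o(N^{-1}).$$
*If the fifth moments are finite and (C+) holds, the remainder is $O(N^{-3/2})$.*

Since $q_1$ is even and $q_2$ is odd,
$$\alpha_L-\frac\alpha2=\frac{a_1}{\sqrt N}+\frac{a_2}N+o(N^{-1}),\qquad \alpha_R-\frac\alpha2=-\frac{a_1}{\sqrt N}+\frac{a_2}N+o(N^{-1}).\tag{1}$$
This contains Theorem 2 of [10], which asserts the leading terms with remainder $O(N^{-1})$ and a total deviation of $O(N^{-1})$.

### 4.2 Minimum Sample Size

**Theorem 2.** *Assume finite fourth moments, (C), and $a_1\ne0$. For every real $b$, as $\epsilon\to0$,*
$$\sup_{N\ge N_b(\epsilon)}e_N=\epsilon+\frac{|a_2|-b}{a_1^2}\,\epsilon^2+o(\epsilon^2).\tag{2}$$
*If the fifth moments are finite and (C+) holds, the remainder is $O(\epsilon^3)$.*

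Four choices of $b$ settle the problem.

- Taking $b=0$ proves claim 1.
- Taking $b=-|a_2|$ shows that claim 2 is false whenever $a_2\ne0$.
- Taking $b=|a_2|$ gives the corrected claim:
$$N\ge\left(\frac{|a_1|+\sqrt{a_1^2+4|a_2|\epsilon}}{2\epsilon}\right)^2\quad\Longrightarrow\quad e_N\le\epsilon+o(\epsilon^2).\tag{3}$$
The bound is $\epsilon+O(\epsilon^3)$ under five moments and (C+). No smaller $b$ gives either bound.
- Taking any $b>|a_2|$ gives $e_N\le\epsilon$, with no remainder, for all small $\epsilon$ and all $N\ge N_b(\epsilon)$. This needs only four moments and (C).

In particular, the second-order correction never lowers the required sample size. These statements are asymptotic and do not dispute the simulations at fixed $\epsilon$ in [10].

### 4.3 The Limit of Cramér's Condition

Condition (C+) cannot be weakened to (C) in the cubic bound, however many moments exist.

**Theorem 3.** *Let $k=1$ and $z_{\alpha/2}=-\sqrt3$. There is a bounded centered law, with characteristic function vanishing at infinity, that has the following property. If $Y_1$ and $-X_1$ have this law, then $a_1,a_2>0$, and for infinitely many $N$,*
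$$\alpha_L-\frac\alpha2>\frac{a_1}{\sqrt N}+\frac{a_2}N+N^{-5/4}.\tag{4}$$

For such $N$, take $\epsilon=a_1N^{-1/2}+a_2N^{-1}$. Then $N$ equals the threshold in (3), yet $e_N>\epsilon+c\epsilon^{5/2}$ for a constant $c>0$.

## 5 Example

Let the control be $N(1,1)$ and the treatment be exponential with mean one. Take $k=1$ and $z_{\alpha/2}=-\sqrt3$. All hypotheses of [10] hold, and
$$\gamma=N^{-1/2},\quad \beta=N^{-1},\quad \nu=2N^{-1},\qquad a_1=\tfrac76\,\phi(\sqrt3),\quad a_2=\tfrac{8}{\sqrt3}\,\phi(\sqrt3).$$
At the first even $N\ge N^{(2)}_{\min}$, equation (1) gives
$$\alpha_L-\alpha/2=\epsilon+2a_2\epsilon^2/a_1^2+o(\epsilon^2).$$
The display in Theorem 3(2) of [10] lists the left tail twice, evidently a misprint. The example shows that the claim fails on that literal reading too.

## 6 Conclusion

One Fourier series reduces the expansion of Welch's statistic to estimates for products of characteristic functions. This proves the first threshold of [10] under weaker hypotheses. The second threshold needs a plus sign under its square root. With that sign, its remainder is $o(\epsilon^2)$ under (C), and $O(\epsilon^3)$ under (C+) with five moments.

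## References

[1] G. J. Babu and Z. D. Bai. 1993. Edgeworth expansions of a function of sample means under minimal moment conditions and partial Cramér's condition. *Sankhyā A* 55, 244–258.

[2] V. Bentkus, F. Götze, and W. R. van Zwet. 1997. An Edgeworth expansion for symmetric statistics. *Ann. Statist.* 25, 851–896.

[3] R. N. Bhattacharya and J. K. Ghosh. 1978. On the validity of the formal Edgeworth expansion. *Ann. Statist.* 6, 434–451.

[4] R. N. Bhattacharya and J. K. Ghosh. 1988. On moment conditions for valid formal Edgeworth expansions. *J. Multivariate Anal.* 27, 68–79.

[5] M. Bloznelis and F. Götze. 2022. Edgeworth approximations for distributions of symmetric statistics. *Probab. Theory Related Fields* 183, 1153–1235.

[6] M. Bloznelis and H. Putter. 2003. Second-order and bootstrap approximation to Student's $t$-statistic. *Theory Probab. Appl.* 47, 300–307.

[7] D. D. Boos and J. M. Hughes-Oliver. 2000. How large does $n$ have to be for $Z$ and $t$ intervals? *Amer. Statist.* 54, 121–128.

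[8] D. M. Chibisov. 1980–81. Asymptotic expansion for the distribution of a statistic admitting a stochastic expansion, I and II. *Teor. Veroyatnost. i Primenen.* 25, 745–756, and 26, 3–14.

[9] D. Das. 2026. High-dimensional Edgeworth expansion and bootstrap coverage for componentwise self-normalized sums. arXiv:2612.33613.

[10] J. Gong, C. Wang, H. Li, J. Ma, H. Li, and X. He. 2025. Beyond normality: Reliable A/B testing with non-Gaussian data. arXiv:2510.23666.

[11] S. W. Graham and G. Kolesnik. 1991. *Van der Corput's Method of Exponential Sums*. Cambridge University Press.

[12] P. Hall. 1987. Edgeworth expansion for Student's $t$ statistic under minimal moment conditions. *Ann. Probab.* 15, 920–931.

[13] P. Hall. 1992. *The Bootstrap and Edgeworth Expansion*. Springer.

[14] R. Kaufman. 1984. On Bernoulli convolutions. *Contemp. Math.* 26, 217–222.

[15] V. V. Petrov. 1975. *Sums of Independent Random Variables*. Springer.

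## A Proofs

Throughout, $N$ is large, and $c,C$ denote positive constants independent of $N$ and of the frequency variables.

### Proof of Theorem 1

We use Esseen's inequality [15, Chapter V, §1]. Let $W$ be a random variable. Let $G$ be differentiable and of bounded variation, with $G(-\infty)=0$ and $G(\infty)=1$, and put $\hat G(t)=\int e^{itu}\,dG(u)$. Then for every $M>0$, with an absolute constant $C$,
$$\sup_u|\Pr(W\le u)-G(u)|\le C\int_{-M}^{M}\frac{|Ee^{itW}-\hat G(t)|}{|t|}\,dt+\frac{C\sup|G'|}{M}.$$

**Step 1: the Fourier series.** We may take the common mean to be zero. List the variables $-X_i/(n_x\sigma)$ and $Y_i/(n_y\sigma)$ as $\xi_1,\dots,\xi_N$. Each $n_g\sigma$ is a constant multiple of $\sqrt N$, and $\sum E\xi_j^2=1$. In the control and treatment groups respectively, put
$$\zeta_j=(\xi_j^2-E\xi_j^2,\ \xi_j/\sqrt{n_x},\ 0),\qquad \zeta_j=(\xi_j^2-E\xi_j^2,\ 0,\ \xi_j/\sqrt{n_y}).$$
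With $S=\sum\xi_j$ and $V=(V_1,V_x,V_y)=\sum\zeta_j$, we have
$$T=S\big/\sqrt{1+V_1-V_x^2-V_y^2}.$$

Fix a smooth real function $H$ on $\mathbb R^3$, $2\pi$-periodic in each coordinate, that equals $(1+v_1-v_x^2-v_y^2)^{1/2}$ for $|v|\le1/2$. Put $W=S-zH(V)$. When $|V|\le1/2$, the variables $T-z$ and $W$ have the same sign. Writing $e^{-itzH(v)}=\sum_{s\in\mathbb Z^3}c_t(s)e^{is\cdot v}$, we get
$$Ee^{itW}=\sum_{s\in\mathbb Z^3}c_t(s)\,\psi(t,s),\qquad \psi(t,s)=\prod_{j=1}^NEe^{it\xi_j+is\cdot\zeta_j}.\tag{5}$$

Let $\Lambda=1+2|z|\max|\nabla H|$. Then $|c_t(s)|\le1$, and for every $m\ge0$,
$$\sum_{|s|>\Lambda|t|}|s|^m|c_t(s)|\le C_m|t|.\tag{6}$$
Indeed, $c_t(s)$ is the mean over the torus of $e^{-i\Theta}$, where $\Theta=s\cdot v+tzH(v)$. Let $|s|>\Lambda|t|$, and let $\partial$ be the derivative in the direction $s/|s|$. Then $\partial\Theta=|s|\Omega$, where $\Omega=1+tz\,\partial H/|s|\ge1/2$ has uniformly bounded derivatives of each order. Integration by parts replaces an amplitude $F$ by $\partial(F/\Omega)/(i|s|)$. Starting from $F=1$, the first integration produces a factor $t$, and each one gains a factor $|s|^{-1}$. Doing this $m+4$ times proves (6).

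**Step 2: Taylor's formula.** For $(t,s)\in\mathbb R\times\mathbb R^3$, put
$$\lambda=|t|+|s|,\qquad \rho_j=|\xi_j|+N^{-1/2},\qquad \delta_N=\sum_jE\,\rho_j^4\min(\rho_j,1).$$
Then $\delta_N\ge N^{-3/2}$. Dominated convergence gives $\delta_N=o(N^{-1})$, and fifth moments give $\delta_N=O(N^{-3/2})$.

The imaginary numbers $A=it\xi_j$ and $B=is\cdot\zeta_j$ satisfy $|A|\le\lambda\rho_j$ and $|B|\le C\lambda\rho_j^2$. Hence
$$e^{A+B}=1+A+B+\frac{A^2}2+\Big(AB+\frac{A^3}6\Big)+\Big(\frac{B^2}2+\frac{A^2B}2+\frac{A^4}{24}\Big)+O\big((\lambda+\lambda^5)\rho_j^4\min(\rho_j,1)\big).$$
For $\rho_j\le1$ this is Taylor's formula, since each omitted monomial carries at least five powers of $\rho_j$. For $\rho_j>1$, the error term dominates $e^{A+B}-1$ and every nonconstant monomial shown.

Let $\eta_j=Ee^{A+B}-1$. Since $EA=EB=0$, we have $|\eta_j|\le C\lambda^2/N$ and $\eta_j=EA^2/2+O((\lambda+\lambda^5)N^{-3/2})$. So for $\lambda\le N^{1/7}$,
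$$\log(1+\eta_j)=\eta_j-\tfrac18(EA^2)^2+O\big((\lambda+\lambda^7)N^{-5/2}\big).$$
Summing over $j$ gives
$$\psi(t,s)=e^{-t^2/2}\exp\{P_1+P_2+O((\lambda+\lambda^7)\delta_N)\},$$
where, with $(d_0,d_1,d_x,d_y)=(it,is)$,
$$P_1=\gamma\Big(\frac{d_0^3}6+d_0d_1\Big)+d_0\sum_g\frac{w_gd_g}{\sqrt{n_g}},$$
$$P_2=\frac{\kappa d_0^4}{24}+\frac{\kappa+2\beta}2(d_0^2d_1+d_1^2)+\sum_g\frac{w_gd_g^2}{2n_g}+\Big(\frac{d_0^2}2+d_1\Big)\sum_g\frac{d_g}{\sqrt{n_g}}\sum_{j\in g}E\xi_j^3.$$
Here we used $\sum E\xi_j^3=\gamma$, $\sum(E\xi_j^2)^2=\beta$ and $\sum E\xi_j^4=\kappa+3\beta$.

The coefficients of $P_1$ are $O(N^{-1/2})$ and those of $P_2$ are $O(N^{-1})$. Each of the three terms in braces is therefore bounded for $\lambda\le N^{1/7}$. Put $P=1+P_1+P_2+P_1^2/2$. Expanding the exponential gives
$$|\psi(t,s)-e^{-t^2/2}P(it,is)|\le C\,(\delta_Ne^{-t^2/2}+N^{-2})(\lambda+\lambda^{20}).\tag{7}$$
This holds for all $(t,s)$, because for $\lambda>N^{1/7}$ the left side is at most $C\lambda^6\le CN^{-2}\lambda^{20}$.

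The case $t=0$ disposes of the event $|V|>1/2$. Take a smooth $\chi$ with $0\le\chi\le1$, supported in $|v|\le1/2$ and equal to $1$ near $0$. Fourier inversion and (7) give $E\chi(V)=P(0,\partial_v)\chi(0)+O(\delta_N)=1+O(\delta_N)$. Thus
$$\Pr(|V|>1/2)=O(\delta_N).\tag{8}$$

**Step 3: Cramér's condition.** Put $D=(1-|\varphi|^2)^{1/2}$. Since
$$\sqrt2\,D(p,r)=\big\|e^{ip(Y_1-Y_2)+ir(Y_1^2-Y_2^2)}-1\big\|_{L^2},$$
the function $D$ is even, continuous and subadditive. For each finite $K>0$ there are $p_0,c>0$ such that
$$D(p,r)\ge c\qquad\text{for }|p|\ge p_0,\ |r|\le K.\tag{9}$$
Otherwise we could choose $(p_n,r_n)$ with $D(p_n,r_n)\to0$, with $r_n$ convergent, and with $|p_{n+1}-p_n|\to\infty$. Then
$$D(p_{n+1}-p_n,0)\le D(p_{n+1},r_{n+1})+D(p_n,r_n)+D(0,r_{n+1}-r_n)\to0,$$
contrary to (C). Under (C+), the bound (9) holds with $K=\infty$.

For $0<|p|<p_0$, apply (9) and $D(p,r)\ge D(mp,mr)/m$ with $m=\lceil p_0/|p|\rceil\le2p_0/|p|$. This gives
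$$D(p,r)\ge c\min(|p|,1)\qquad\text{for }|r|\le K\min\{1,|p|/(2p_0)\}.\tag{10}$$

Now let $|s|\le\Lambda|t|$. Each treatment factor of $\psi(t,s)$ has modulus $|\varphi(p,r)|$, where
$$p=\frac{t+s_y/\sqrt{n_y}}{n_y\sigma},\qquad r=\frac{s_1}{(n_y\sigma)^2}.$$
Here $|p|\asymp|t|/\sqrt N$ and $|r|\le C|p|/\sqrt N$. Put $M=K(n_y\sigma)^2/\Lambda$, a constant multiple of $KN$. Under (C+), put $M=N^{3/2}$ instead. In both cases (10) applies when $|t|\le M$, and $|\psi|\le e^{-n_yD^2/2}$ gives
$$|\psi(t,s)|\le e^{-cN^{1/25}}\qquad\text{for }N^{1/50}\le|t|\le M,\ |s|\le\Lambda|t|.\tag{11}$$

**Step 4: inversion.** Define
$$G(u)=P(-\partial_u,\partial_v)\,\Phi(u+zH(v))\big|_{v=0}.$$
This is $\Phi(u+z)$ plus finitely many of its derivatives, with coefficients $O(N^{-1/2})$. Its transform is
$$\hat G(t)=e^{-t^2/2}P(it,\partial_v)e^{-itzH(v)}\big|_{v=0}=\sum_sc_t(s)\,e^{-t^2/2}P(it,is).$$
There are $O((1+|t|)^3)$ lattice points with $|s|\le\Lambda|t|$, and (6) controls the rest. Hence (5) and (7) give
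$$|Ee^{itW}-\hat G(t)|\le C(\delta_Ne^{-t^2/2}+N^{-2})\,|t|\,(1+|t|)^{22}.$$
We use this for $|t|\le N^{1/50}$. For $N^{1/50}\le|t|\le M$, equations (5), (6) and (11) give
$$|Ee^{itW}|+|\hat G(t)|\le C|t|^3e^{-cN^{1/25}}+C|t|^{-100}.$$
Since $N^{-2+23/50}\le\delta_N$, the two bounds yield
$$\int_{-M}^M\frac{|Ee^{itW}-\hat G(t)|}{|t|}\,dt=O(\delta_N).\tag{12}$$

By Esseen's inequality and (8), both $\Pr(T\le z)$ and $\Pr(T<z)$ lie within $O(\delta_N)+C/M$ of $G(0)$, where $C$ does not depend on $K$. Under (C), letting $N\to\infty$ and then $K\to\infty$ shows that the error is $o(N^{-1})$. Under (C+) with fifth moments, it is $O(N^{-3/2})$.

**Step 5: the value $G(0)$.** Let $\mathrm{He}_j=(-1)^j\phi^{(j)}(z)/\phi(z)$ be the Hermite polynomials. Near $0$, $H$ is even in $v_x$ and in $v_y$, so monomials of odd degree in $d_x$ or $d_y$ contribute nothing. At $0$ we have $\partial_1H=1/2$, $\partial_1^2H=-1/4$ and $\partial_g^2H=-1$. The other nonconstant monomials therefore contribute to $G(0)/\phi(z)$ as follows:
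$$d_0^j\mapsto-\mathrm{He}_{j-1},\quad d_0^jd_1\mapsto\frac z2\mathrm{He}_j,\quad d_0^jd_1^2\mapsto-\frac{z^2\mathrm{He}_{j+1}+z\,\mathrm{He}_j}4,\quad d_0^jd_g^2\mapsto-z\,\mathrm{He}_j.$$
Consequently
$$
\begin{aligned}
P_1&\mapsto\gamma\Big(-\frac{\mathrm{He}_2}6+\frac{z^2}2\Big)=q_1(z),\\
P_2&\mapsto\Big(-\frac\kappa{24}+\frac{\kappa+2\beta}8\Big)(z^3-3z)-\frac{\nu z}2,\\
\frac{P_1^2}2&\mapsto\gamma^2\Big(-\frac{\mathrm{He}_5}{72}+\frac{z\,\mathrm{He}_4}{12}-\frac{z^2\mathrm{He}_3+z\,\mathrm{He}_2}8\Big)-\frac{\beta z\,\mathrm{He}_2}2\\
&\qquad=-\frac{\gamma^2}{18}(z^5+2z^3-3z)-\frac\beta2(z^3-z).
\end{aligned}
$$
The last two contributions add up to $q_2(z)$. Hence $G(0)=\Phi(z)+\phi(z)\{q_1(z)+q_2(z)\}$. ∎

### Proof of Theorem 2

Put $u=N^{-1/2}$. The larger of $|a_2u^2\pm a_1u|$ is $|a_1|u+|a_2|u^2$, so (1) gives
$$e_N=|a_1|u+|a_2|u^2+o(u^2).$$
The number $u_b=N_b(\epsilon)^{-1/2}=\epsilon/|a_1|+O(\epsilon^2)$ solves $|a_1|u_b+bu_b^2=\epsilon$. For $N\ge N_b(\epsilon)$ we have $u\le u_b$, and therefore, uniformly in such $N$,
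$$e_N\le\epsilon+(|a_2|-b)u_b^2+o(\epsilon^2).$$
The first admissible $N$ is $N_b(\epsilon)+O(1)$. There $u=u_b+O(\epsilon^3)$, so equality holds up to the remainder. This proves (2). Under five moments and (C+), every remainder above is $O(\epsilon^3)$. ∎

### Proof of Theorem 3

Put $z=-\sqrt3$. Then $q_2(z)=\sqrt3\,(2\gamma^2/3+\beta+\nu/2)$, so $a_2>0$. Also $a_1>0$ whenever the common law of $Y_1$ and $-X_1$ has positive skewness.

Consider the laws $\mu$ on $[-10,10]$ with mean $0$ and variance $1$, with the uniform distance between their characteristic functions $\varphi_\mu$. This space is complete by Lévy's continuity theorem. For fixed $N$, the laws satisfying (4) form an open set, because $\{T<z\}$ is open and moments are continuous. Call a law *regular* if it has positive skewness and a smooth density compactly supported in $(-10,10)$.

*Claim. Given a regular $\mu$ and $0<\eta<1/4$, for all large even $N$ there is a regular $\mu_N$ within distance $\eta$ of $\mu$ that satisfies (4) at $N$.*

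The claim yields nested closed balls with regular centers and radii tending to zero, such that (4) holds at $N_j$ throughout the $j$th ball and $N_j\to\infty$. Take the first ball small enough that skewness is positive on it. The characteristic function of the common point is a uniform limit of functions vanishing at infinity, so this point proves the theorem. It remains to prove the claim.

**Construction.** Let $f$ be the density of $\mu$. Fix $h\in(0,1)$ and a real $\theta$, both chosen below. Define points $y_n\in[-10,10]$ by
$$\sqrt N\,y_n-\tfrac z2(1+y_n^2)=hn+\theta/N,\qquad n\in\mathbb Z.\tag{13}$$
As functions of a real variable $n$, they satisfy $y'\sim hN^{-1/2}$ and $y''\sim zh^2N^{-3/2}$, uniformly.

Give $Y^\circ$ the mass $hN^{-1/2}f(y_n)\Pi_N(y_n)$ at $y_n$, where $\Pi_N$ is a quadratic polynomial. Let $\mu_N$ be the law of $Y^\circ+N^{-6/5}U$, where $U$ is independent of $Y^\circ$ and has a smooth symmetric density supported in $[-1,1]$. Choose $\Pi_N$ so that $\mu_N$ has mass $1$, mean $0$ and variance $1$. These are three linear equations. By Riemann sums, their matrix tends to the invertible Gram matrix of $1,y,y^2$ under $\mu$. Hence $\Pi_N\to1$, the law $\mu_N$ is regular, and $\mu_N\to\mu$ weakly.

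**Distance to $\mu$.** We use two standard bounds for $\sum e^{i\Theta(n)}$ over an interval containing at most $I$ integers [11, Theorems 2.1 and 2.2].

- If $\Theta'$ is monotone and $0<\lambda\le|\Theta'|\le\pi$, the sum is $O(1/\lambda)$.
- If $0<\lambda\le|\Theta''|\le2\lambda$, the sum is $O(I\lambda^{1/2}+\lambda^{-1/2})$.

Take $\Theta(n)=py_n$ and $I=O(\sqrt N/h)$. The sequence of masses has total variation $O(h/\sqrt N)$. Summation by parts gives, with $C$ depending only on $\mu$,
$$|Ee^{ipY^\circ}|\le C/|p|\quad(0<|p|\le\sqrt N/h),\qquad |Ee^{ipY^\circ}|\le C\sqrt h\quad(\sqrt N/h\le|p|\le N^{5/4}).$$
For $|p|>N^{5/4}$, the characteristic function of $N^{-6/5}U$ tends to zero uniformly. Also $\varphi_{\mu_N}\to\varphi_\mu$ on compact sets, and $\varphi_\mu$ vanishes at infinity. Hence $\limsup_N\|\varphi_{\mu_N}-\varphi_\mu\|_\infty\le C\sqrt h$. Fix $h$ with $C\sqrt h<\eta$.

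The estimates in the proof of Theorem 1 now hold uniformly for $\mu_N$. Indeed, the observations are bounded, so $\delta_N=O(N^{-3/2})$. Moreover $|\varphi(p,r)|\le|\varphi_\mu(p)|+\eta+|r|$, which gives (9) with $K=1/4$. Thus (8) and (12) hold with $M=N/(4\Lambda)$.

**A local limit.** Write $\xi_j=(Y_j^\circ+N^{-6/5}U_j)/\sqrt N$. Obtain $S^\circ$ and $V^\circ$ from $S$ and $V$ by setting every $U_j$ to zero, and put
$$L=N(S^\circ-z-zV_1^\circ/2),\qquad Z=\sqrt N\,V^\circ,\qquad Q(v)=z\Big(\frac{v_1^2}8+\frac{v_x^2+v_y^2}2\Big).$$
By (13), $L\in\theta+h\mathbb Z$. Since $|V-V^\circ|\le CN^{-6/5}$, Taylor's formula for $H$ gives
$$NW=L+Q(Z)+N^{-7/10}\sum_jU_j+O\big(N^{-1/5}+N^{-1/2}|Z|^3\big).\tag{14}$$
The third term is independent of $(L,Z)$ and tends to zero in probability.

By the central limit theorem, $(S^\circ,Z)$ converges in law to a Gaussian vector $(S_\infty,Z_\infty)$ whose law depends only on $\mu$, with $S_\infty$ standard normal. For fixed $\ell\in\theta+h\mathbb Z$ and $s\in\mathbb R^3$, lattice inversion gives
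$$N\,E[e^{is\cdot Z};L=\ell]=\frac h{2\pi}\int_{|t|\le\pi N/h}Ee^{it(L-\ell)/N+is\cdot Z}\,dt\ \longrightarrow\ h\phi(z)\,E[e^{is\cdot Z_\infty}\mid S_\infty=z].$$

To justify the limit, let $n$ be the random index of $Y^\circ$ and let $n'$ be an independent copy. Its law gives mass at least $c/\sqrt N$ to each of at least $c\sqrt N$ consecutive integers. Therefore
$$1-|Ee^{iun}|^2=E\{1-\cos u(n-n')\}\ge c\min(Nu^2,1)\qquad(|u|\le\pi).$$
Take $u=th/N$. The term $s\cdot Z$ changes the phase in each of the $N$ factors of the integrand by $O(|s|/\sqrt N)$. By the triangle inequality in $L^2$, as in Step 3, each factor has squared modulus at most $1-c\min(t^2/N,1)+C|s|^2/N$. So the integrand is at most $C_se^{-c|t|}$ on its range, and dominated convergence applies.

Let $R$ have the law of $Q(Z_\infty)$ given $S_\infty=z$. By Lévy's theorem and (14),
$$N\Pr(L=\ell)\to h\phi(z),\qquad\text{and given }L=\ell,\quad NW\to\ell+R\ \text{ in law}.\tag{15}$$

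**Choice of $\theta$.** Let $m$ be a Schwartz probability density whose Fourier transform vanishes for $|t|>1/(4\Lambda)$. Its convolution $m_1$ with $(1+u^2)^{-1}$ is comparable to $(1+u^2)^{-1}$. For a large constant $C$, put
$$B(u)=\int_u^\infty m-Cm_1(u),\qquad J=\mathbf 1_{(-\infty,0)}-B.$$
Then $J$ is nonnegative, integrable and lower semicontinuous. The derivative $B'$ is integrable, and its Fourier transform vanishes for $|t|>1/(4\Lambda)$. Integration by parts, Plancherel's identity and (12) give
$$EB(NW)=\int B(Nu)\,dG(u)+O(N^{-3/2})=G(0)-\frac{\phi(z)}N\int J+o(N^{-1}).$$
The second equality holds because $G'(u/N)\to\phi(z)$ boundedly. By (15) and Fatou's lemma,
$$\liminf_N N\,EJ(NW)\ge\phi(z)\Gamma(\theta),\qquad \Gamma(\theta)=h\sum_{n\in\mathbb Z}EJ(\theta+hn+R).$$

The function $\Gamma$ has period $h$ and mean $\int J$. At $\omega=2\pi/h$, its Fourier coefficient is
$$Ee^{-i\omega R}\int e^{i\omega u}J(u)\,du=\frac{Ee^{-i\omega R}}{i\omega},$$
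because only the jump of $J$ contributes at that frequency. This coefficient is nonzero. Indeed, $R$ is a quadratic polynomial in a Gaussian vector. It is therefore an affine combination of independent normal and noncentral chi-square variables, whose characteristic functions have no zeros.

So $\Gamma$ is not almost everywhere constant, and we can fix $\theta$ with $\Gamma(\theta)>\int J$. By (8), for large $N$,
$$\alpha_L=EB(NW)+EJ(NW)+O(N^{-3/2})\ge G(0)+c/N.$$
Since $G(0)=\alpha/2+a_1N^{-1/2}+a_2N^{-1}$, with $a_1$ and $a_2$ computed for $\mu_N$, this gives (4) and proves the claim. ∎
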